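\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\lauc}{LAUC}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Repairing Local Discrimination of Binary Classifiers:\\ The Minimax Rate for the Localized AUC}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\subsection*{Background}
The localized AUC (LAUC) of Ren et al.\ measures how well a risk model ranks the patients who resemble an index patient. It was introduced to direct model improvement without the loss of power caused by subsetting. However, neighborhoods overlap, the best local models can contradict one another, and each patient receives only one score. We ask how much data a joint repair requires.

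\subsection*{Methods}
We seek a single score whose mean LAUC, in each of many overlapping regions, is as high as that of the best competing model for that region. Our algorithm, RELAY, fits one model of covariates and outcomes that passes a list of checks computed from the model itself. We assume no smoothness, and no model needs to be correctly specified.

\subsection*{Results}
Let $M$ be the effective number of events in a region, and let $m$ be the harmonic mean of the effective numbers in its neighborhoods. Guarantees obtained one neighborhood at a time have error of order $m^{-1/2}$. RELAY has error $M^{-1/2}+m^{-1}$ in all regions at once, up to factors logarithmic in the sample size, the size of the covariate space, and the numbers of regions, neighborhoods and competitors. Both terms are necessary. The second is necessary even with two regions, each supplied with a model known to be optimal there.

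\subsection*{Conclusions}
Up to logarithmic factors, localization costs no power as long as $m\ge\sqrt M$. In the worst case this threshold cannot be lowered.
\end{abstract}

\noindent{\it Keywords:} Model discrimination, localized AUC, model updating, multi-group learning, minimax rate, case-mix.

\section{Introduction}

A risk model with a good overall AUC may still rank patients poorly in parts of the covariate space. Ren, Gy\H{o}rffy-Kerekes, Dorsi and Demler \cite{ren} proposed to find these parts with the localized AUC, which weights each event and non-event by its similarity to an index patient. They compare regions by the mean LAUC of their index patients. Their goal is to refine a deployed model where it is weak, without paying the statistical price of cutting the cohort into small pieces. They recommend local refitting, but give no guarantee for it.

The difficulty is that local refits do not combine. A model fitted for older patients and a model fitted for smokers may order two older smokers differently. Even when no pair is disputed, the local orderings can form cycles. The true risk function is optimal in every neighborhood, but it cannot be estimated accurately without strong assumptions. The question is therefore whether one \emph{learnable} score can match all the local models, and whether its error is governed by the events in a whole region or by the few events in a neighborhood.

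The closest earlier work is on multi-group learning. Rothblum and Yona \cite{ry} obtained polynomial sample bounds for a broad family of losses, including losses that are not averages over individuals. For average losses, Tosh and Hsu \cite{th} obtained an error of order the inverse square root of the group size. Balakrishnan et al.\ \cite{pan} extended this to many losses at once, and Noarov and Roth \cite{nr} did so with deterministic predictors. If neighborhoods of effective size $m$ are taken as the groups, bounds of this kind have order $m^{-1/2}$. They are one-sided, so averaging them over a region does not reduce them. The general theorem of \cite{nr} allows any finite family of tests of a patient's covariates and own score. The regional LAUC, however, depends on the patient's rank within each neighborhood. Covering the possible ranks in $K$ strata takes exponentially many tests in $K$, which leads back to order $m^{-1/2}$.

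In this paper we show that the minimax rate is $M^{-1/2}+m^{-1}$, up to logarithmic factors, where $M$ counts the events in the whole region (Theorems \ref{thm:upper} and \ref{thm:lower}). The first term is incurred even by an analyst who cares about only one region. The second is the price of merging local models into one score, and it is the square of the error incurred by subsetting. To our knowledge, neither the upper bound nor the necessity of the second term was known.

The proof draws on several existing ideas. Updating a model until it passes tests computed from the model itself is the method of multicalibration and outcome indistinguishability \cite{hkrr,oi}. Fitting along an influence function, so that only a second-order remainder is left, is the principle of targeted learning \cite{tmle}. Multiplicative updates and the counting of short transcripts are standard tools for reusing data \cite{hr,holdout}, and updating two models where they disagree appears in \cite{rtw}. Closest to our algorithm, Gribelyuk et al.\ \cite{grib} answer adaptive queries with a hierarchy of reweighted sample blocks in which corrections become rarer toward the top. Their analysis uses differential privacy. We claim no priority for this architecture. We give a self-contained version (Proposition \ref{prop:relay}) because we need the error of each test to scale with that test's own second moment.

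\section{The Regional Localized AUC and Minimax Theory}\label{sec:theory}

\subsection{Definition of the Regional LAUC and Effective Event Counts}

We observe $n\ge100$ independent copies of $(X,Y)\in\X\times\{0,1\}$. Their law is $Q$, the law of $X$ is $P$, and the true risk is $\eta(x)=\E[Y\mid X=x]$. A \emph{score} is a measurable function $h:\X\to\mathbb R$. A \emph{neighborhood} is a measurable function $w:\X\to[0,1]$, such as the similarity to an index patient or the indicator of a stratum.

For a finite signed measure $\mu$ on $\X\times\{0,1\}$, write $\mu(a)=\int a\,d\mu$. Let $\mu^+$ and $\mu^-$ be its restrictions to $y=1$ and $y=0$, viewed as measures on $\X$. With $\sgn(0)=0$, define the bilinear form
\[
C_{w,h}(\mu_1,\mu_2)=\iint w(x)w(x')\sgn\big(h(x)-h(x')\big)\,d\mu_1^+(x)\,d\mu_2^-(x').
\]

\begin{definition}[Regional Localized AUC]
A \emph{region} $R$ is a finite list of neighborhoods $w_i$ with weights $\alpha_i\ge0$ that sum to one. Put $p_i=\E[Yw_i(X)]$ and $q_i=\E[(1-Y)w_i(X)]$, and suppose these are positive. Then
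\[
\lauc_R(h)=\sum_i\alpha_i\left(\frac12+\frac{C_{w_i,h}(Q,Q)}{2p_iq_i}\right).
\]
\end{definition}

The term in parentheses is the LAUC of \cite{ren} at index patient $i$, with ties counted as one half. A region with one neighborhood gives the LAUC of one patient, or the AUC in one subgroup. Disjoint strata give a stratified AUC.

\begin{definition}[Effective Event Counts]\label{def:counts}
The \emph{regional count} $M_R$ and the \emph{local count} $m_R$ are defined by
\[
\frac1{M_R}=\frac{Q(g_R^2)}n,\qquad
\frac1{m_R}=\sum_i\alpha_i\Big(\frac1{np_i}+\frac1{nq_i}\Big),
\]
where $g_R(x,y)=\sum_i\alpha_iw_i(x)\{y/p_i+(1-y)/q_i\}$.
\end{definition}

For example, cut a subgroup of probability $t$ into $K$ equally likely, equally weighted strata, each with event rate $\pi$. Then $M_R=nt\pi(1-\pi)$, which for a rare outcome is close to the expected number of events in the subgroup. The local count is $m_R=M_R/K$.

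\begin{assumption}[Reference Distribution]\label{ass}
We know a probability measure $\rho_X$ on $\X$ and a number $b$ such that $P\le\frac12e^b\rho_X$.
\end{assumption}

If covariates are recorded to finite precision, this holds for every $P$, with $\rho_X$ uniform and $b=\log(2|\X|)$. It also holds for a bounded density on a box. Nothing is assumed about $\eta$.

\subsection{Theoretical Properties of Simultaneous Repair}

\subsubsection{Optimality of the True Risk}

We start with a weighted form of a classical identity; see \cite{clv}.

\begin{proposition}[The Risk Is Optimal in Every Neighborhood]\label{prop:proper}
Let $\mu$ be a finite positive measure, $\bar\mu=\mu^++\mu^-$, and $f=d\mu^+/d\bar\mu$. Then
\[
C_{w,h}(\mu,\mu)=\frac12\iint w(x)w(x')\{f(x)-f(x')\}\sgn\big(h(x)-h(x')\big)\,d\bar\mu(x)\,d\bar\mu(x').
\]
In particular, $C_{w,h}(\mu,\mu)\le C_{w,f}(\mu,\mu)$ for all $w$ and $h$.
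\end{proposition}

The proof is in Supplementary Section \ref{s:lemmas}.

\subsubsection{Repair Guarantee}

\begin{theorem}[One Score Matches Every Local Model]\label{thm:upper}
Suppose Assumption \ref{ass} holds, and let $0<\delta<1$. Fix $N$ pairs $(R,h)$, each consisting of a region with at most $K$ neighborhoods and a competing score. The algorithm of Section \ref{sec:alg} returns a deterministic score $\hat f:\X\to(0,1)$ such that, with probability at least $1-\delta$, every pair satisfies
\begin{equation}\label{eq:main}
\lauc_R(h)-\lauc_R(\hat f)\ \le\ 3\sqrt{\frac{\Lambda}{M_R}}+\frac{40L\Lambda}{m_R}.
\end{equation}
Here $L=\lceil\log_2n\rceil+1$, and for a universal constant $c_0$,
\[
\Lambda\le c_0\,(b+\log n)(\log n)^3\log(nNK/\delta).
\]
The same conclusion holds if the list of pairs is an arbitrary prespecified function of the fitted score.
\end{theorem}

The proof is in Supplementary Section \ref{s:main}.

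The neighborhoods may overlap in any way and may use different similarity measures and bandwidths. Index patients, regions and competitors may be chosen by any method on a reserved part of the cohort. The last sentence of the theorem covers regions defined by bands of $\hat f$, and competitors that add a term to $\hat f$.

Infinite classes of competitors are also covered when $\X$ is finite. If the sets $\{(x,x'):h(x)>h(x')\}$ have VC dimension $V$, Sauer's lemma leaves at most $(|\X|^2+1)^V$ distinct orderings. Thus $\hat f$ can compete with every logistic refit in every region.

\subsubsection{Necessity of Both Terms}

The \emph{shortfall} of a score is the maximum of the left side of \eqref{eq:main} over the listed pairs. A \emph{problem} consists of a fixed list of pairs and a family of distributions. Its \emph{minimax shortfall} is the smallest worst-case expected shortfall of any procedure, possibly randomized, that maps $n$ observations to a score.

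\begin{theorem}[Lower Bounds]\label{thm:lower}
Each of the following problems exists on a covariate space with $|\X|\le19n^2$.
\begin{enumerate}
\item[(a)] Let $0<t\le1$, $0<\pi\le\frac12$, and let $1\le d\le nt\pi$ be an integer. There is a problem with one region, $2^d$ competitors, known $P$, $M_R=nt\pi(1-\pi)$ and $m_R=M_R/d$, whose minimax shortfall is at least $\frac1{64}\sqrt{d/M_R}$.
\item[(b)] Let $1\le G\le n$ be an integer. There is a problem with two pairs, in which both regions always have $M_R\ge n/121$ and $n/(51G)\le m_R\le n/(16G)$, whose minimax shortfall is at least $G/(96n)$.
\item[(c)] Let $1\le k\le n$ be an integer. There is a problem with two pairs, in which both regions always have $M_R\ge n/484$ and every neighborhood has its own local count in $[k/43,k/16]$, whose minimax shortfall is at least $1/(96k^2)$.
\end{enumerate}
In (b) and (c), each competitor is optimal among all scores in its own region, under every distribution in the family.
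\end{theorem}

The proof is in Supplementary Section \ref{s:lower}.

Let $1\le m\le M\le n/121$, and consider problems with $M_R\ge M$ and $m_R\ge m$ in which $|\X|$, $N$ and $K$ are polynomial in $n$. Part (a) with $d=1$, part (b) with $G=\lfloor n/(51m)\rfloor$, and Theorem \ref{thm:upper} with $\delta=1/n$ show that their worst minimax shortfall is
\[
\frac1{\sqrt M}+\frac1m
\]
up to powers of $\log n$. In (b), either region alone could be served perfectly with no data. The loss comes entirely from having to serve both with one score.

\section{Proposed RELAY Algorithm for Model Repair}\label{sec:alg}

\subsection{Mathematical Formulation}

Let $\rho$ be the product of $\rho_X$ and the uniform law on $\{0,1\}$, so that $Q\le e^b\rho$. A \emph{working model} is a measure $\nu=e^s\rho$ with $s$ bounded and measurable. It need not have total mass one. Its risk score is
\[
f_\nu(x)=\frac{e^{s(x,1)}}{e^{s(x,0)}+e^{s(x,1)}}.
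\]
An \emph{audit} assigns to each working model $\nu$ a list $\mathcal T(\nu)$ of at most $T$ bounded measurable functions of $(x,y)$, called tests. The audit is fixed in advance, but it may depend on $\nu$ in any way. We want a model that gives nearly the correct mean to each of its own tests.

The tuning constants are
\begin{gather*}
n_0=\lfloor n/L\rfloor,\qquad B=b+\log n,\qquad \zeta=\log(32LTn^2/\delta),\\
\lambda=6(B+2)\zeta/n_0,\qquad \Delta=25(L+1)^2\lambda,\qquad \Lambda=n\Delta.
\end{gather*}

\subsection{RELAY Algorithm and Its Guarantee}

The algorithm keeps a chain of measures. The working model is at the bottom, and each higher level holds one fold of the data. When two adjacent levels disagree on a test, both are tilted toward agreement, the upper one by half as much.

\medskip
\noindent\textbf{Algorithm 1 (RELAY).}
\begin{enumerate}
\item Form $L$ disjoint folds of size $n_0$, with empirical laws $Q_1,\dots,Q_L$.
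\item Set $\nu_0=\rho$, and $\nu_\ell=Q_\ell+\rho/n$ for $1\le\ell\le L$.
\item Repeat the following at most $n$ times.
\begin{enumerate}
\item Rescale each nonzero test in $\mathcal T(\nu_0)$ to have supremum norm one. Let $\mathcal U(\nu_0)$ list the functions $\pm a/j$ and $\pm a^2/j$, where $a$ is a rescaled test and $j\in\{1,\dots,n\}$.
\item Call a move $(\ell,u)$, with $0\le\ell<L$ and $u\in\mathcal U(\nu_0)$, \emph{admissible} if
\[
\nu_{\ell+1}(u)-\nu_\ell(u)>\nu_\ell(u^2)+\nu_{\ell+1}(u^2)+\lambda.
\]
\item If no move is admissible, stop. Otherwise take the first admissible move, ordered by $\ell$ and then by position in the list. Set $\nu_\ell\gets e^u\nu_\ell$ and $\nu_{\ell+1}\gets e^{-u/2}\nu_{\ell+1}$.
\end{enumerate}
\item Return $\nu=\nu_0$ and $\hat f=f_\nu$.
\end{enumerate}

\begin{proposition}[The Fitted Model Passes Its Own Audit]\label{prop:relay}
Under Assumption \ref{ass}, with probability at least $1-\delta$, the returned model satisfies
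\begin{equation}\label{eq:audit}
|Q(a)-\nu(a)|\le\sqrt{\Delta\min\{Q(a^2),\nu(a^2)\}}+\Delta\|a\|_\infty
\qquad\text{for all }a\in\mathcal T(\nu).
\end{equation}
\end{proposition}

The proof, in Supplementary Section \ref{s:relay}, shows that with high probability no move ever reaches the top fold. That fold then acts as an unused validation set, and its accuracy passes down the chain.

\subsection{Choice of Tests for the Localized AUC}

By Proposition \ref{prop:proper}, $\hat f$ is optimal in every neighborhood under $\nu$. To transfer this to $Q$, we expand the LAUC around $\nu$. The first-order terms of all neighborhoods in a region add up to a single test, whose error is of order $M_R^{-1/2}$. The remainder in a neighborhood is a product of two local errors. Tests on intervals of the score control both factors, and the average remainder is of order $m_R^{-1}$. Supplementary Section \ref{s:tests} lists the tests, of which there are at most $T=33nNK$.

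\section{Separating Repairable Error from Cohort Case-Mix}

A low LAUC can reflect a poor model or a group of patients with nearly equal risks \cite{ren,casemix}. The gain from repair distinguishes the two. Let $f_0$ be the deployed model and $\mathcal H$ a finite class of competitors containing it. Pair every region of interest with every member of $\mathcal H$, and let $\varepsilon_R$ be the right side of \eqref{eq:main}.

\begin{corollary}[Attainable Gain]
With probability at least $1-\delta$, in every listed region,
\[
\max_{h\in\mathcal H}\lauc_R(h)-\varepsilon_R\ \le\ \lauc_R(\hat f)\ \le\ \lauc_R(\eta).
\]
\end{corollary}

The two inequalities are Theorem \ref{thm:upper} and Proposition \ref{prop:proper}. If some refit improves on $f_0$ in a region, $\hat f$ achieves that improvement up to $\varepsilon_R$. If $f_0$ already orders the patients in each neighborhood as $\eta$ does, no gain is possible, however low the LAUC is. In either case the region loses at most $\varepsilon_R$ through the repair of other regions.

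\section{Discussion}

Subsetting is costly because it requires each neighborhood to be estimated accurately. A joint repair needs much less. The leading errors can be controlled for the region as a whole, and the individual neighborhoods enter only through squared errors.

\subsection{Strengths and Limitations}

The guarantee holds in finite samples, uses a single cohort, and adapts to the number of events in each region. Several limitations remain. First, the constants and logarithmic factors are far too large to give useful numerical bounds for present cohorts, and we report no experiments. Second, RELAY integrates over $\X$. With a fixed list of pairs on a finite space, it uses a number of arithmetic operations polynomial in $n$, $N$, $K$ and $|\X|$, which can be exponential in the number of covariates. Third, $b$ typically grows linearly with the number of covariates, and we have not shown that this factor is needed.

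\subsection{Extensions and Future Directions}

The example in Theorem \ref{thm:lower}(b) has neighborhoods of very unequal sizes. If all neighborhoods have comparable size, our results place the second term between $m^{-2}$ and $m^{-1}$. The threshold for repair without loss of power then lies between $M^{1/4}$ and $M^{1/2}$, and its exact value is open. Computationally efficient versions and censored outcomes also remain to be studied.

\subsection{Conclusions}

One risk score can match the best local model in many overlapping regions. Up to logarithmic factors, it does so at the rate set by all the events in each region, provided the local event count is at least the square root of the regional count.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs from Sections \ref{sec:theory} and \ref{sec:alg}}

\subsection{Useful Lemmas}\label{s:lemmas}

\begin{proof}[Proof of Proposition \ref{prop:proper}]
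Substitute $d\mu^+=f\,d\bar\mu$ and $d\mu^-=(1-f)\,d\bar\mu$. Average the integral with the one obtained by exchanging $x$ and $x'$, and use
\[
f(x)\{1-f(x')\}-f(x')\{1-f(x)\}=f(x)-f(x').
\]
The resulting integrand is largest at every pair when $h=f$.
\end{proof}

For a bounded measurable function $s$, define
\[
\Phi_0(s)=Q(s)-\rho(e^s-1),\qquad
\Phi_\ell(s)=Q(s)-(Q_\ell+\rho/n)(e^s-1)\quad(1\le\ell\le L).
\]

\begin{lemma}\label{lem:potential}
For every $s$, $\Phi_0(s)\le b$. For fixed $s$, $\ell\ge1$ and $z>0$,
\[
\Pr\Big(\Phi_\ell(s)>\frac1n+\frac{(B+1)z}{n_0}\Big)\le e^{-z}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $Q(s-b)\le Q(e^{s-b})-1\le\rho(e^s)-1$.

For the second, put $\bar s=\min(s,B)$. Since $Q(s-\bar s)\le Q(e^{s-B})\le\rho(e^s)/n$,
\[
\Phi_\ell(s)\le\frac1n+Q(\bar s)-Q_\ell(e^{\bar s}-1).
\]
Let $\beta=1/(B+1)$. On $(-\infty,B]$ the function $e^v(1-\beta v)$ has derivative $\beta e^v(B-v)\ge0$, and it equals one at zero. Hence the derivative of $\beta(e^v-1)+\log(1-\beta v)$ has the sign of $v$, and this function is nonnegative. That is,
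\[
\exp\{-\beta(e^v-1)\}\le1-\beta v\qquad(v\le B).
\]
By independence within the fold,
\[
\E\exp\big[\beta n_0\{Q(\bar s)-Q_\ell(e^{\bar s}-1)\}\big]
\le\big[e^{\beta Q(\bar s)}\{1-\beta Q(\bar s)\}\big]^{n_0}\le1.
\]
Markov's inequality completes the proof.
\end{proof}

The next lemma controls the second-order remainder. Fix a working model $\nu$, a neighborhood $w$ with $t=\nu(w)\ge\Delta$, and a score $h$. Choose the integer $d\ge0$ with $2^d\le t/\Delta<2^{d+1}$.

Take the lower quantiles of $h$ under the probability measure $w\nu/t$ at levels $j2^{-d}$, for $1\le j<2^d$. They divide $\mathbb R$ into \emph{cells}: the distinct quantiles as single points, and at most $2^d$ open intervals. Each open cell $I$ satisfies
\[
\nu(w\one\{h\in I\})\le t2^{-d}<2\Delta.
\]
List the cells in increasing order and append empty cells until there are $2^{d+1}$. Make them the leaves of a complete binary tree. A \emph{block} is the union of the cells below a node. The \emph{interval tests} for $(\nu,w,h)$ are
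\[
a_I^+=y\,w(x)\one\{h(x)\in I\},\qquad a_I^-=(1-y)\,w(x)\one\{h(x)\in I\},
\]
for all blocks $I$. There are at most $8t/\Delta$ of them.

\begin{lemma}\label{lem:remainder}
If the interval tests satisfy \eqref{eq:audit}, then $D=Q-\nu$ satisfies
\[
|C_{w,h}(D,D)|\le(d+34)\Delta t.
\]
\end{lemma}

\begin{proof}
An interval test $a$ takes values in $[0,1]$, so \eqref{eq:audit} gives
\begin{equation}\label{eq:interval}
D(a)^2\le2\Delta\nu(a)+2\Delta^2,\qquad Q(a)\le2\nu(a)+2\Delta.
\end{equation}

First consider pairs whose scores lie in the same cell. A one-point cell contributes zero. For an open cell, $\nu(a_I^++a_I^-)\le2\Delta$, and hence $Q(a_I^++a_I^-)\le8\Delta$. Its contribution is at most
\[
(Q+\nu)(a_I^+)\cdot(Q+\nu)(a_I^-)\le(10\Delta)^2/4=25\Delta^2
\]
in absolute value. The open cells together contribute at most $25\Delta t$.

Any other pair is separated by a unique pair of sibling blocks $I<I'$. These blocks contribute $D(a_{I'}^+)D(a_I^-)-D(a_I^+)D(a_{I'}^-)$. In absolute value this is at most half the sum of the squares of the four factors. By \eqref{eq:interval}, the $2^j$ blocks at depth $j$ contribute at most $\Delta t+2^{j+1}\Delta^2$. Summing over $1\le j\le d+1$ gives at most
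\[
(d+1)\Delta t+2^{d+3}\Delta^2\le(d+9)\Delta t.\qedhere
\]
\end{proof}

\subsection{Validity of the Audit}\label{s:relay}

\begin{proof}[Proof of Proposition \ref{prop:relay}]
Inequality \eqref{eq:audit} is homogeneous in $a$, so we may work with the rescaled tests. At any time, $\nu_\ell$ is its initial value multiplied by $e^{s_\ell}$ for a bounded function $s_\ell$. Let $k_\ell$ be the number of moves that have involved level $\ell$. Let $W$ be the sum of $2^\ell$ over all moves $(\ell,u)$ made. We evaluate these quantities at the end of the run.

\textbf{1. Each move makes progress.}
A move adds $u$ to $s_\ell$ and subtracts $u/2$ from $s_{\ell+1}$. Therefore $\sum_{\ell=0}^L2^\ell s_\ell=0$, and $\sum_\ell2^\ell\Phi_\ell(s_\ell)$ equals the total decrease in $\sum_\ell2^\ell\nu_\ell(1)$.

Since $e^v-1\le v+v^2$ for $|v|\le1$, a move changes the latter sum by
\begin{align*}
2^\ell\{\nu_\ell(e^u-1)+2\nu_{\ell+1}(e^{-u/2}-1)\}
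&\le2^\ell\{\nu_\ell(u)-\nu_{\ell+1}(u)+\nu_\ell(u^2)+\tfrac12\nu_{\ell+1}(u^2)\}\\
&<-2^\ell\lambda,
\end{align*}
by admissibility. Thus
\begin{equation}\label{eq:progress}
\lambda W\le\sum_{\ell=0}^L2^\ell\Phi_\ell(s_\ell).
\end{equation}

\textbf{2. A fold can be overfitted only through its own moves.}
Fix $\ell\ge1$ and condition on all other folds. A \emph{record} of length $k$ lists the times and labels of $k$ moves involving level $\ell$. Each entry specifies one of $n$ times, one of at most two adjacent levels, and one of at most $4Tn$ positions in the current list $\mathcal U$. There are at most $(8Tn^2)^k$ such records.

Given a record, replay the algorithm up to its last listed time as follows. At a listed time, make the listed move. At any other time, make the first admissible move among those not involving level $\ell$. Discard the record if this cannot be done.

The replay never reads fold $\ell$, so it produces a function $s_\ell$ that is fixed under our conditioning. For the record of the actual run, the replay reproduces that run. Indeed, if the first admissible move does not involve level $\ell$, it is also first among the moves that do not.

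Apply Lemma \ref{lem:potential} with $z=k\zeta$ to every record of every length $k\ge1$. Note that $1/n+(B+1)k\zeta/n_0\le k\lambda/6$. Summed over records and levels, the failure probability is at most
\[
L\sum_{k\ge1}(8Tn^2e^{-\zeta})^k=L\sum_{k\ge1}\Big(\frac{\delta}{4L}\Big)^k\le\frac\delta2.
\]
Also $\Phi_\ell(0)=0$, which covers $k_\ell=0$. So, on an event $\mathcal E$ of probability at least $1-\delta/2$,
\[
\Phi_\ell(s_\ell)\le k_\ell\lambda/6\qquad(1\le\ell\le L).
\]

\textbf{3. No move reaches the top fold.}
Each move involves two adjacent levels, so $\sum_\ell2^\ell k_\ell=3W$. On $\mathcal E$, inequality \eqref{eq:progress} and Lemma \ref{lem:potential} give $\lambda W\le b+\lambda W/2$. Hence
\[
W\le2b/\lambda<n\le2^{L-1}.
\]
The run therefore makes fewer than $n$ moves, and it stops because no move is admissible. A move involving level $L$ would add $2^{L-1}$ to $W$, so there is none.

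Let $\nu'$ be the output of the algorithm when moves involving level $L$ are forbidden. It is independent of fold $L$, and $\nu'=\nu$ on $\mathcal E$. For fixed $u$ with $|u|\le1$, we have $Q(e^u)\le\exp\{Q(u)+Q(u^2)\}$. Markov's inequality gives
\[
\Pr\{Q_L(u)-Q(u)>Q(u^2)+\zeta/n_0\}\le e^{-\zeta}.
\]
Take a union bound over $\mathcal U(\nu')$, which is closed under negation. The failure probability is at most $4Tne^{-\zeta}\le\delta/2$.

Put $J=L+1$ and $\nu_J=Q$. On $\mathcal E$ we have $\nu_L=Q_L+\rho/n$, and $\zeta/n_0+1/n\le\lambda$. Combining the last bound with the stopping rule shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:adjacent}
|\nu_{\ell+1}(a)-\nu_\ell(a)|\le\frac{\nu_\ell(a^2)+\nu_{\ell+1}(a^2)}j+j\lambda
\end{equation}
for all $0\le\ell<J$, all $1\le j\le n$, and every $a$ that is a rescaled test of $\nu$ or the square of one.

\textbf{4. Accuracy passes down the chain.}
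Fix a rescaled test $a$, and put $v_\ell=\nu_\ell(a^2)+8J^2\lambda$. Apply \eqref{eq:adjacent} to $a^2$ with $j=4J\le n$. Since $a^4\le a^2$,
\[
|v_{\ell+1}-v_\ell|\le\frac{v_\ell+v_{\ell+1}}{4J}.
\]
The ratio of any two of the $v_\ell$ is therefore at most $\{(4J+1)/(4J-1)\}^J\le e^{2/3}<2$. So every $v_\ell$ is at most $2v$, where $v=\min(v_0,v_J)$.

Now apply \eqref{eq:adjacent} to $a$ with $j=\lceil2\sqrt{v/\lambda}\rceil$. This is allowed, because $v/\lambda\le n/6+8J^2$ and $n\ge100$ imply $j\le n$. Summing over $\ell$ gives
\[
|Q(a)-\nu(a)|\le J(4v/j+j\lambda)\le5J\sqrt{\lambda v}=\sqrt{\Delta v}.
\]
Finally, $v\le\min\{Q(a^2),\nu(a^2)\}+\Delta$, which yields \eqref{eq:audit}.
\end{proof}

\subsection{Construction of the Tests}\label{s:tests}

Fix a working model $\nu$. For a neighborhood $w_i$, let $\tilde p_i=\nu(yw_i)$ and $\tilde q_i=\nu((1-y)w_i)$. Call $i$ \emph{populated} if $\min(\tilde p_i,\tilde q_i)\ge9\Delta$. For a populated $i$ and any score $h$, define
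\begin{align*}
\tilde\theta_{i,h}&=\frac{C_{w_i,h}(\nu,\nu)}{\tilde p_i\tilde q_i},\\
A_{i,h}(x,x')&=\frac{w_i(x)w_i(x')}{\tilde p_i\tilde q_i}\big\{\sgn\big(h(x)-h(x')\big)-\tilde\theta_{i,h}\big\},\\
\psi_{i,h}(x,y)&=y\int A_{i,h}(x,x')\,d\nu^-(x')+(1-y)\int A_{i,h}(x',x)\,d\nu^+(x').
\end{align*}
Since $|\tilde\theta_{i,h}|\le1$,
\begin{equation}\label{eq:envelope}
|\psi_{i,h}(x,y)|\le2w_i(x)\Big(\frac y{\tilde p_i}+\frac{1-y}{\tilde q_i}\Big).
\end{equation}

The list $\mathcal T(\nu)$ always contains the constant $1$. If $\nu(1)\le2$, it also contains the following tests for each pair $(R,h)$. When the pairs depend on the score, we use those assigned to $f_\nu$.
\begin{enumerate}
\item The functions $yw_i$ and $(1-y)w_i$, for every neighborhood of $R$.
\item For every populated $i$, the functions $\psi_{i,h}$ and $\psi_{i,f_\nu}$, and the interval tests for $(\nu,w_i,h)$ and $(\nu,w_i,f_\nu)$.
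\item The regional test $\displaystyle\Psi=\frac12\sum_{i\text{ populated}}\alpha_i(\psi_{i,h}-\psi_{i,f_\nu})$.
\end{enumerate}
Because $\Delta\ge1/n$ and $\nu(w_i)\le2$, each family of interval tests has at most $16n$ members, and its parameter $d$ is at most $L$. The number of tests is at most
\[
1+N\{K(32n+4)+1\}\le33nNK=:T.
\]
None of them requires knowledge of $Q$. With this $T$, and since $n_0\ge n/(2L)$, the quantity $\Lambda=n\Delta$ obeys the bound stated in Theorem \ref{thm:upper}.

\subsection{Main Theorem}\label{s:main}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $p_i+q_i\le1$, we have $1/m_R\ge4/n$. So \eqref{eq:main} is trivial if $\Delta>1/4$. Suppose $\Delta\le1/4$, and work on the event of Proposition \ref{prop:relay}. The constant test gives $\nu(1)\le1+\sqrt\Delta+\Delta\le2$. Hence all the tests of Section \ref{s:tests} satisfy \eqref{eq:audit}.

Fix a pair $(R,h)$, and put
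\[
D=Q-\nu,\qquad \theta_{i,h}=\frac{C_{w_i,h}(Q,Q)}{p_iq_i},\qquad \kappa_i=\Delta\Big(\frac1{p_i}+\frac1{q_i}\Big).
\]
Then $\sum_i\alpha_i\kappa_i=\Lambda/m_R$, and
\begin{equation}\label{eq:gap}
\lauc_R(h)-\lauc_R(\hat f)=\frac12\sum_i\alpha_i(\theta_{i,h}-\theta_{i,\hat f}).
\end{equation}

\textbf{1. Neighborhoods that are not populated.}
If $\tilde p_i<9\Delta$, then $p_i\le\tilde p_i+\sqrt{\Delta\tilde p_i}+\Delta\le13\Delta$. The same holds for $q_i$. So $\kappa_i\ge1/13$ whenever $i$ is not populated, and
\begin{equation}\label{eq:small}
\tfrac12(\theta_{i,h}-\theta_{i,\hat f})\le1\le13\kappa_i.
\end{equation}

\textbf{2. Expansion in a populated neighborhood.}
Fix a populated $i$ and drop the subscripts $i$ and $h$. Put $\tilde\kappa=\Delta(1/\tilde p+1/\tilde q)\le2/9$. The first group of tests gives
\[
\Big|\frac p{\tilde p}-1\Big|\le\frac43\sqrt{\frac\Delta{\tilde p}}\le\frac49,\qquad
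\Big|\frac q{\tilde q}-1\Big|\le\frac43\sqrt{\frac\Delta{\tilde q}}\le\frac49.
\]
In particular, $p\le\frac32\tilde p$, $q\le\frac32\tilde q$ and $\tilde\kappa\le\frac32\kappa$. With $\xi=pq/(\tilde p\tilde q)$, we also obtain
\[
\frac{|p-\tilde p|\,|q-\tilde q|}{\tilde p\tilde q}\le\tilde\kappa,\qquad
\xi\ge\frac14,\qquad
|\xi-1|\le\frac43\sqrt{2\tilde\kappa}+\tilde\kappa\le3\sqrt{\tilde\kappa}.
\]

The integral of $A$ against $\nu^+\otimes\nu^-$ is zero, and its integral against $Q^+\otimes Q^-$ is $\xi(\theta-\tilde\theta)$. Substituting $Q=\nu+D$ gives the exact identity
\[
\xi(\theta-\tilde\theta)=D(\psi)+E,\qquad
E=\frac{C_{w,h}(D,D)-\tilde\theta(p-\tilde p)(q-\tilde q)}{\tilde p\tilde q}.
\]
Lemma \ref{lem:remainder}, with $t=\tilde p+\tilde q$, gives $|E|\le(L+35)\tilde\kappa$. By \eqref{eq:envelope} and $w^2\le w$, we have $\nu(\psi^2)\le4\tilde\kappa/\Delta$ and $\|\psi\|_\infty\le2\tilde\kappa/\Delta$. Hence \eqref{eq:audit} gives
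\[
|D(\psi)|\le2\sqrt{\tilde\kappa}+2\tilde\kappa\le3\sqrt{\tilde\kappa}.
\]
Since $L\ge8$, it follows that
\begin{equation}\label{eq:expansion}
|\theta-\tilde\theta-D(\psi)|=\frac{|(1-\xi)D(\psi)+E|}{\xi}\le4(L+44)\tilde\kappa\le39L\kappa.
\end{equation}
The same argument applies with $\hat f$ in place of $h$.

\textbf{3. Summing over the region.}
Proposition \ref{prop:proper}, applied to $\nu$, gives $\tilde\theta_{i,h}\le\tilde\theta_{i,\hat f}$ for every populated $i$. Inserting \eqref{eq:small} and \eqref{eq:expansion} into \eqref{eq:gap} yields
\[
\lauc_R(h)-\lauc_R(\hat f)\le D(\Psi)+\frac{39L\Lambda}{m_R}.
\]
By \eqref{eq:envelope} and the bounds $p_i\le\frac32\tilde p_i$ and $q_i\le\frac32\tilde q_i$, we have $|\Psi|\le3g_R$. Definition \ref{def:counts} gives $Q(g_R^2)=n/M_R$ and $\|g_R\|_\infty\le n/m_R$. Applying \eqref{eq:audit} to $\Psi$,
\[
|D(\Psi)|\le3\sqrt{\frac\Lambda{M_R}}+\frac{3\Lambda}{m_R}.
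\]
The last two displays prove \eqref{eq:main}.
\end{proof}

\subsection{Lower Bounds}\label{s:lower}

We use one consequence of Proposition \ref{prop:proper}. Suppose $w$ is the indicator of a stratum whose support points all have the same probability $\omega$. In that stratum, every score $f$ satisfies
\begin{equation}\label{eq:pairs}
\lauc(\eta)-\lauc(f)=\frac{\omega^2}{2pq}\sum_{\eta(x)>\eta(x')}\{\eta(x)-\eta(x')\}\big\{1-\sgn\big(f(x)-f(x')\big)\big\}.
\end{equation}
The sum is over pairs of support points in the stratum, and all its terms are nonnegative.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
We use Assouad's method \cite{tsy}. Give probability $t/(2d)$ to each point $(i,u)\in\{1,\dots,d\}\times\{-1,1\}$. Put the remaining probability on one extra point with risk $1/2$. The region consists of the $d$ strata indexed by $i$, with equal weights. For $\sigma\in\{-1,1\}^d$, let
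\[
\eta_\sigma(i,u)=\pi(1+\epsilon\sigma_iu),\qquad h_\sigma(i,u)=\sigma_iu,\qquad \epsilon=\frac18\sqrt{\frac d{nt\pi}}\le\frac18.
\]
The counts are those of the example after Definition \ref{def:counts}. Write $S_i=\sgn(\hat f(i,1)-\hat f(i,-1))$. By \eqref{eq:pairs}, the shortfall under $\eta_\sigma$ is
\[
\frac{\epsilon}{4(1-\pi)d}\sum_{i=1}^d(1-\sigma_iS_i).
\]

The Kullback--Leibler divergence between Bernoulli laws with means $v$ and $v'$ is at most $(v-v')^2/\{v'(1-v')\}$, and here $\eta_\sigma(1-\eta_\sigma)\ge\pi/8$. So flipping one $\sigma_i$ changes the law of the sample by a divergence of at most $32nt\pi\epsilon^2/d=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\sigma$, this gives $\E[\sigma_iS_i]\le1/2$. The expected shortfall is therefore at least
\[
\frac{\epsilon}{8(1-\pi)}\ge\frac1{64}\sqrt{\frac d{M_R}}.\qedhere
\]
\end{proof}

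\begin{proof}[Proof of Theorem \ref{thm:lower}(b) and (c)]
One construction gives both parts. Fix positive integers $k$ and $G$ with $kG\le n$, and let $0<\tau\le1$.

\textbf{1. Regions and competitors.}
The covariate space consists of a point $*$ and all points $(j,r,c,u)$, with level $1\le j\le k$, row $1\le r\le3G$, column $1\le c\le3G$ and marker $u\in\{0,1\}$. Thus $|\X|=18kG^2+1\le19n^2$.

Region $R_1$ has the $3G$ rows as strata, each with weight $\tau/(3G)$. If $\tau<1$, it also has the stratum $\{*\}$ with weight $1-\tau$. Region $R_2$ is defined in the same way from the columns. The competitors are $h_1=2j+u$ for $R_1$ and $h_2=2j-u$ for $R_2$, both set to zero at $*$.

\textbf{2. A random population.}
At each level, split the rows uniformly at random into $G$ numbered, ordered triples. Do the same for the columns, with all splits independent. Row and column triples with the same level and number form a \emph{cluster}. A cluster at level $j$ with rows $(r_1,r_2,r_3)$ and columns $(c_1,c_2,c_3)$ has four support points:
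\[
\begin{array}{l|cc}
&\text{risk }\frac14+\frac{2j}{4k}&\text{risk }\frac14+\frac{2j-1}{4k}\\[3pt]\hline
\text{row pair}&(j,r_1,c_2,1)&(j,r_1,c_3,0)\\
\text{column pair}&(j,r_2,c_1,0)&(j,r_3,c_1,1)
\end{array}
\]
Each has probability $\omega=1/(8n)$. The point $*$ has risk $1/2$ and the remaining probability, which is at least $1/2$.

At each level, a row contains either one support point or one row pair. Hence $h_1$ orders the support of every row exactly as $\eta$ does. Likewise $h_2$ orders every column as $\eta$ does. Both competitors are therefore optimal in their own regions.

For a cluster, let $S_{\rm row}$ be the sign of $\hat f$ at the higher-risk point minus $\hat f$ at the lower-risk point of its row pair. Define $S_{\rm col}$ in the same way. A row or column has between $k$ and $2k$ support points, so $pq\le k^2\omega^2$. Keeping only these pairs in \eqref{eq:pairs} gives
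\begin{equation}\label{eq:sum}
\sum_{v=1}^2\{\lauc_{R_v}(h_v)-\lauc_{R_v}(\hat f)\}\ge\frac{\tau}{3G}\cdot\frac1{8k^3}\sum_{\rm clusters}(2-S_{\rm row}-S_{\rm col}).
\end{equation}

\textbf{3. Unobserved clusters force a cycle.}
A given cluster is absent from the sample with probability $(1-1/(2n))^n\ge1/2$.

Generate each observation by first drawing either $*$ or a cluster label and a position in the table, and then drawing its outcome. These draws are independent of the random splits. Condition on them, on the rows and columns of all observed clusters, and on the procedure's own randomness. Then $\hat f$ is fixed. For an unobserved cluster, the row and column triples are independent and uniform among the rows and columns of its level not yet revealed.

Choose distinct rows $r,r'$ and distinct columns $c,c'$ uniformly from those sets. Consider the cycle
\[
(j,r,c,1)\to(j,r,c',0)\to(j,r',c',1)\to(j,r',c,0)\to(j,r,c,1).
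\]
For each arrow, take the sign of $\hat f$ at its start minus $\hat f$ at its end. The first and third signs have the conditional law of $S_{\rm row}$. The second and fourth have the conditional law of $S_{\rm col}$.

If one of the four signs is positive, another must be negative, so their sum is at most $2$. Hence $S_{\rm row}+S_{\rm col}$ has conditional mean at most $1$. There are $kG$ clusters, and every summand in \eqref{eq:sum} is nonnegative. The right side of \eqref{eq:sum} therefore has expectation at least $\tau/(48k^2)$. The shortfall is at least half of the left side, so the minimax shortfall is at least
\[
\frac{\tau}{96k^2}.
\]

\textbf{4. The effective counts.}
Each row or column has probability in $[k/(8n),k/(4n)]$ and event rate in $[1/4,3/4]$. It therefore satisfies
\[
\frac{16}k\le\frac1{np}+\frac1{nq}\le\frac{43}k,\qquad \min(p,q)\ge\frac k{32n}.
\]
For the stratum $\{*\}$, we have $1/(np)+1/(nq)\le8/n$ and $\min(p,q)\ge1/4$. In both regions it follows that $g_R\le\max\{11\tau n/(kG),\,4\}$.

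For (b), take $k=1$ and $\tau=G/n$. Then $g_R\le11$, so $M_R\ge n/121$, and $16G/n\le1/m_R\le51G/n$.

For (c), take $G=\lfloor n/k\rfloor\ge n/(2k)$ and $\tau=1$. Then $g_R\le22$, so $M_R\ge n/484$, and every neighborhood has local count in $[k/43,k/16]$.
\end{proof}

\end{document}
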